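# Wrinkled zero sets and the limiting normal cone of the complementarity set in $H^s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limiting normal cone of the complementarity set generated by the non-negative functions of Sobolev order $s>0$ on a bounded open subset of $\mathbb R^d$, $d\ge2$. All limiting normals satisfy the sign condition of C-stationarity if and only if $d=2$ and $1<s\le3/2$. For $d/2<s\le5/2$, which includes the clamped plate, we determine the closure of the cone at every point. The bound $5/2$ in this description is sharp.

**Keywords:** limiting normal cone, C-stationarity, plate obstacle problem, spectral synthesis

**MSC:** 49J53, 46E35, 31C15

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be non-empty, open and bounded. For $s>0$, let $V$ be the closure of $C_c^\infty(\Omega)$ in $H^s(\mathbb R^d)$ and let $K\subset V$ be the cone of non-negative functions. This paper concerns the limiting normal cone $\mathcal N_{\mathbb K}\subset V^\star\times V$ of
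$$\mathbb K:=\{(y,\lambda)\in K\times K^\circ:\langle\lambda,y\rangle=0\}.$$

This set encodes the obstacle problem for a membrane if $s=1$, and for a clamped plate if $s=2$. When an objective $J$ is minimized subject to such a problem, with symmetric elliptic operator $L$, variational analysis leads to adjoint systems of the form
$$J_y+\nu+Lp=0,\qquad(\nu,-p)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda).$$
A basic test of such a system is whether it contains the sign condition of C-stationarity, that is, whether
$$\langle\nu,w\rangle\le0\qquad\text{for all }(\nu,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda).\tag{1.1}$$

For $s=1$ on an interval, the limiting normal cone yields M-stationarity, see [Jarušek, Outrata, 2007; Wachsmuth, 2016]. This rests on the compact embedding into the continuous functions. For $s=1$ and $d\ge2$, it is shown in [Harder, Wachsmuth, 2017] that every weakly stationary pair with $\nu\in L^p(\Omega)\hookrightarrow H^{-1}(\Omega)$ is a limiting normal. The proof perforates $\Omega$ as in [Cioranescu, Murat, 1997] and needs points of capacity zero. Related results are [Mehlitz, Wachsmuth, 2018] on Lebesgue spaces and [Rauls, Wachsmuth, 2020] on generalized derivatives for $s=1$. We know of no description of the cone for $s>1$ and $d\ge2$.

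These results suggest that (1.1) is restored once $V$ embeds compactly into $C(\bar\Omega)$, i.e., for $s>d/2$. We show that this is false outside one small window. For $s>d/2$, uniform convergence does give the upper estimate
$$\mathcal N^{\rm pw}_{\mathbb K}(\bar y,\bar\lambda):=\left\{(\nu,w)\in V^\star\times V:\ \begin{array}{l}w=0\text{ on }\operatorname{supp}\bar\lambda,\quad\nu\le0\text{ on }\{w>0\},\\ \nu=0\text{ on }\{\bar y>0\}\cup\{w<0\}\end{array}\right\},$$
where $\nu$ is viewed as a distribution on the indicated open sets. There are four regimes.

* **(a)** If $s\le d/2$, then $\mathcal N_{\mathbb K}(0,0)$ is dense in $V^\star\times V$ (Theorem 3.1).
* **(b)** If $d/2<s\le3/2$, then $\mathcal N_{\mathbb K}=\mathcal N^{\rm pw}_{\mathbb K}$ and (1.1) holds, at every point of $\mathbb K$ (Theorem 4.4).
* **(c)** If $\max\{d/2,3/2\}<s\le5/2$, then $\mathcal N^{\rm pw}_{\mathbb K}$ is the norm closure of $\mathcal N_{\mathbb K}$ at every point of $\mathbb K$ (Theorem 4.4). The two cones differ at $(0,0)$ (Theorem 5.1).
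* **(d)** If $s>\max\{d/2,5/2\}$, then $\mathcal N_{\mathbb K}(0,0)$ is not dense in $\mathcal N^{\rm pw}_{\mathbb K}(0,0)$ (Theorem 5.1).

In (a), (c) and (d), condition (1.1) fails at $(0,0)$. Thus no Sobolev order gives (1.1) at all points if $d\ge3$. For the plate, it can fail even when there are no biactive points (Example 5.3).

For $s>\max\{d/2,3/2\}$ we replace holes by wrinkles. The zero set of $w$ is corrugated with frequency $n$ and amplitude $n^{1/2-s}$, and oscillating measures on it converge weakly to a dipole layer of either sign. For $s=2$, this is the critical scaling of [Arrieta, Lamberti, 2017] for the biharmonic operator on domains with oscillating boundary. A further difficulty is that $V$ is not a lattice for $s\ge3/2$, so the usual route to the Fréchet normal cone through polyhedricity is not available. We use approximate normals instead.

Section 2 collects tools and upper estimates. Section 3 treats $s\le d/2$, and Section 4 contains the main construction. Section 5 shows that the thresholds are sharp. Appendix A contains two auxiliary results.

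## 2. Preliminaries

We write $H^t:=H^t(\mathbb R^d)$ and $\|u\|_t:=\|(1-\Delta)^{t/2}u\|_{L^2}$. Level sets of functions in $V$ are taken in $\Omega$, and $dS$ denotes surface measure. Every $\lambda\in K^\circ$ is a non-positive Radon measure on $\Omega$. If $s>d/2$, then $V$ is an algebra and embeds compactly into a Hölder space, and $\operatorname{supp}\lambda\subset\{y=0\}$ for $(y,\lambda)\in\mathbb K$.

### 2.1. Capacities and spectral synthesis

For $\sigma>0$, "$\sigma$-q.e." means outside a set of Bessel capacity $C_{\sigma,2}$ zero. Functions are evaluated through their Lebesgue values. We use the following facts from [Adams, Hedberg, 1996, Chapters 2, 5 and 6].

**(P1)** If $f\in H^\sigma$, $1\le q<\infty$ and $\sigma-d/2>-d/q$, then $\sigma$-q.e. point is an $L^q$-Lebesgue point of $f$. Convergent sequences in $H^\sigma$ have $\sigma$-q.e. convergent subsequences.

**(P2)** A compactly supported measure $\tau\ge0$ satisfies $\|\tau\|_{-\sigma}^2=\iint G_{2\sigma}(x-x')\,d\tau\,d\tau$, where $G_{2\sigma}$ is the Bessel kernel. If this is finite, then $\tau$ vanishes on sets of capacity zero, and for $f\in H^\sigma$,
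$$\langle\tau,f\rangle=\int f\,d\tau,\qquad\int|f|\,d\tau\le\|\tau\|_{-\sigma}\|f\|_\sigma.$$
Every Borel set of positive capacity contains the support of such a measure $\tau\ne0$.

**(P3)** If $\sigma\le1/2$, sets of finite $(d-1)$-dimensional Hausdorff measure have capacity zero.

We also need the spectral synthesis theorem of Hedberg and Netrusov.

**Theorem 2.1** ([Adams, Hedberg, 1996, Theorems 9.1.3 and 10.1.1]). Let $E\subset\mathbb R^d$ be closed and $f\in H^s$. Suppose that $D^\beta f=0$ holds $(s-|\beta|)$-q.e. on $E$ whenever $|\beta|<s$. Then $f$ is a limit in $H^s$ of functions $\eta f$, where $0\le\eta\le1$ and $\eta=0$ near $E$.

### 2.2. Normal cones

Let $\varrho$ denote the distance between two points $(y,\lambda),(y',\lambda')\in\mathbb K$. Expanding $\langle\lambda'-\lambda,y'-y\rangle$ gives
$$0\le-\langle\lambda,y'\rangle\le\varrho^2,\qquad0\le-\langle\lambda',y\rangle\le\varrho^2.\tag{2.1}$$
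A pair $(\nu,w)$ is an *$\varepsilon$-normal* at $(y,\lambda)$ if
$$\langle\nu,y'-y\rangle+\langle\lambda'-\lambda,w\rangle\le\varepsilon\varrho+o(\varrho)\qquad\text{for }(y',\lambda')\in\mathbb K.$$
For $\varepsilon=0$ it is a *Fréchet normal*. The cone $\mathcal N_{\mathbb K}(y,\lambda)$ consists of the weak limits of $\varepsilon_n$-normals $(\nu_n,w_n)$ at points $(y_n,\lambda_n)\to(y,\lambda)$, where $\varepsilon_n\to0$. Requiring $\varepsilon_n=0$ gives the same cone, see [Mordukhovich, 2006, Definition 1.1, Theorem 2.35].

Let $\mathcal N^R(y,\lambda)$ be the subset obtained from sequences with $\limsup\|(\nu_n,w_n)\|\le R$. The weak topology is metrizable on bounded sets, so a diagonal argument gives the following.

**Lemma 2.2.** Let $(y_k,\lambda_k)\to(y,\lambda)$ in $\mathbb K$ and $(\nu_k,w_k)\in\mathcal N^{R_k}(y_k,\lambda_k)$. If $(\nu_k,w_k)\rightharpoonup(\nu,w)$ and $\limsup R_k\le R<\infty$, then $(\nu,w)\in\mathcal N^R(y,\lambda)$.

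### 2.3. Upper estimates

**Lemma 2.3.** Let $s>d/2$. At every point of $\mathbb K$, the cone $\mathcal N^{\rm pw}_{\mathbb K}$ is closed and contains $\mathcal N_{\mathbb K}$.

*Proof.* Let $(\nu,w)$ be a Fréchet normal at $(y,\lambda)$, and let $0\le\varphi\in C_c^\infty(\Omega)$. The following variations stay in $\mathbb K$ for small $t>0$.

* The variation $(y,(1\pm t\varphi)\lambda)$ gives $w=0$ on $\operatorname{supp}\lambda$.
* The variation $(y+t\varphi,\lambda)$ with $\operatorname{supp}\varphi\subset\{w>0\}$ then gives $\nu\le0$ on $\{w>0\}$.
* The variation $(y\pm t\varphi,\lambda)$ with $\operatorname{supp}\varphi\subset\{y>0\}$ gives $\nu=0$ on $\{y>0\}$.
* The variation $(y,\lambda-t\delta_x)$ with $y(x)=0$ gives $\{w<0\}\subset\{y>0\}$.

Hence $(\nu,w)\in\mathcal N^{\rm pw}_{\mathbb K}(y,\lambda)$. Weakly convergent sequences in $V$ converge uniformly. Therefore the defining conditions are preserved when all four variables converge weakly. ∎

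The next estimate detects information on $\{w=0\}$. Its first step is the Hilbert space version of [Poliquin, Rockafellar, 1998, Theorem 2.1].

**Lemma 2.4.** Let $s>d/2$ and $(\nu,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda)$. Then the distribution $w\nu:\varphi\mapsto\langle\nu,\varphi w\rangle$ is a finite measure, and $\langle\nu,w^2\rangle\le0$.

*Proof.* First let $(\nu,w)$ be a Fréchet normal at $(y,\lambda)$. With the Riesz map $\Lambda:V\to V^\star$, set $p:=\Lambda^{-1}\nu$ and $h:=p+w$. Write the projection of $y+\Lambda^{-1}\lambda+th$ onto $K$ as $y+tz_t$. Then $(y+tz_t,\lambda+t\Lambda(h-z_t))\in\mathbb K$. By (2.1), $(z_t,h-z_t)\ge0$, that is, $\|z_t-h/2\|\le\|h\|/2$. Thus
$$0\ge\limsup_{t\downarrow0}\big[(p,z_t)+(w,h-z_t)\big]\ge\tfrac12\|h\|\big(\|p+w\|-\|p-w\|\big),$$
which gives $\langle\nu,w\rangle\le0$.

Let $\varphi\in C_c^\infty(\Omega)$ and $\psi:=c\pm\varphi$ with $c>\|\varphi\|_\infty$. The isomorphism $(y,\lambda)\mapsto(y/\psi,\lambda)$ maps $\mathbb K$ onto itself, so $(\psi\nu,w)$ is a Fréchet normal at $(y/\psi,\lambda)$. It follows that
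$$|\langle\nu,\varphi w\rangle|\le\|\varphi\|_\infty|\langle\nu,w\rangle|.\tag{2.2}$$

Now let $(\nu,w)$ be a weak limit of Fréchet normals $(\nu_n,w_n)$. The commutator of $(1-\Delta)^{s/2}$ with $\varphi$ has order $s-1$, and $w_n\to w$ in $H^{s-1}$. Hence $\limsup\|\varphi(w_n-w)\|_s\le C\|\varphi\|_\infty$. Together with (2.2) for $(\nu_n,w_n)$, this yields
$$|\langle\nu,\varphi w\rangle|=\lim|\langle\nu_n,\varphi w\rangle|\le C\|\varphi\|_\infty.$$
By Lemma 2.3, the measure $w\nu$ is non-positive on $\{w>0\}$ and zero on $\{w<0\}$. Letting $\varphi\to w$ in $V$ gives $\langle\nu,w^2\rangle=\int w\,d(w\nu)\le0$. ∎

## 3. The biactive case for $s\le d/2$

In this range we follow the idea of [Harder, Wachsmuth, 2017, Section 3]: $\nu$ is concentrated on small holes, on which $w$ is made to vanish. A duality argument replaces the explicit cell solutions.

**Theorem 3.1.** If $s\le d/2$, then $C_c^\infty(\Omega)\times C_c^\infty(\Omega)\subset\mathcal N_{\mathbb K}(0,0)$.

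*Proof.* Suppose first that $\nu,w\in C_c^\infty(\Omega)$ have disjoint supports. Choose test functions $y\ge|w|$ and $\lambda\le-|\nu|$ with disjoint supports. At the point $(ty,t\lambda)$, $t>0$, (2.1) gives
$$\langle\nu,y'-ty\rangle+\langle\lambda'-t\lambda,w\rangle\le-\langle\lambda,y'\rangle-\langle\lambda',y\rangle\le2\varrho^2/t.$$
So $(\nu,w)$ is a Fréchet normal at points arbitrarily close to $(0,0)$. It remains to approximate a general pair weakly by such pairs.

On the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, set
$$c_r:=\sup\Big\{\int\gamma\,dx:\gamma\in C_c^\infty(B_r(0)),\ \|\gamma\|_{H^{-s}(\mathbb T)}\le1\Big\}\in(0,1].$$
We have $c_r\to0$ as $r\to0$. Otherwise, weak compactness would produce a non-zero element of $H^{-s}(\mathbb T)$ supported at one point, which is impossible for $s\le d/2$.

Choose $\gamma\in C_c^\infty(B_r(0))$ with integral one and $\|\gamma\|_{H^{-s}(\mathbb T)}\le2/c_r$. The Hahn–Banach theorem gives $\psi$ with $\|\psi\|_{H^s(\mathbb T)}\le c_r$ and $\psi=1$ on $B_r(0)$. After mollification, $\psi$ is smooth and equals one near $\operatorname{supp}\gamma$. For $n:=\lceil c_r^{-1/s}\rceil$, Fourier series give
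$$\|\psi(n\cdot)\|_{H^s(\mathbb T)}\le n^sc_r\le C,\qquad\|\gamma(n\cdot)-1\|_{H^{-s}(\mathbb T)}\le Cn^{-s}/c_r\le C.$$
The first function has $L^2$-norm at most $c_r$, and the second has no Fourier modes of index $|k|<n$. Both therefore tend weakly to zero as $r\to0$. The functions $\nu\,\gamma(n\cdot)$ and $w\,(1-\psi(n\cdot))$ have disjoint supports and converge weakly to $\nu$ and $w$. ∎

## 4. Lower estimates for $s>d/2$

Throughout this section, $s>d/2$. We first work at base points $(y_0,\lambda_0)\in\mathbb K$ of a special form.

**(S)** The function $y_0\in K$ vanishes on an open set $U\subset\Omega$, and $\lambda_0\le0$ is a finite combination of Dirac measures in $U$. If $s>5/2$, then $\lambda_0=0$.

We call $(\mu,w)$ *elementary* at such a point if the following holds. The function $w\in C_c^\infty(\Omega)$ vanishes on $\operatorname{supp}\lambda_0$, and $\mu=\mu'-\mu''$. Here, $\mu'$ is a finite signed measure with compact support in $U\cap\{w=0\}$, and $\mu''\ge0$ is a finite measure with compact support in $U\cap\{w>0\}$.

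**Lemma 4.1.** Under (S), every elementary pair belongs to $\mathcal N^R(y_0,\lambda_0)$ with $R=\|(\mu,w)\|$.

*Proof.* Let $M$ be the closure of $\{w<0\}$. Choose a smooth $\theta_0\ge0$ which is positive on $M$ and zero on $\operatorname{supp}\mu''$. Take $0\le\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(0)=1$, and set
$$\theta:=r\theta_0+r^{-1/4}\sum_{z\in\operatorname{supp}\lambda_0}\chi\big((\cdot-z)/r\big).$$
For small $r>0$, $\theta$ vanishes on $\operatorname{supp}\mu''$. If the sum is not empty, then $s\le5/2$. Since $w(z)=0$, scaling and interpolation give
$$\|w^2\chi((\cdot-z)/r)\|_s\le Cr^{2+d/2-s}\le Cr^{1/2}.$$
Thus $\theta w^2\to0$ in $V$ as $r\to0$.

Take $\zeta\in C_c^\infty(\Omega\cap\{\theta>0\})$ with $0\le\zeta\le1$ and $\zeta=1$ on $M$, and put $\kappa:=\zeta/\theta$. Define
$$y:=y_0+\theta w^2,\qquad\lambda:=\lambda_0-t|\mu'|,$$
where $t\in(0,r)$ satisfies $t\int\kappa\,d|\mu'|\le r^{1/4}$. Then $(y,\lambda)\in\mathbb K$, $\langle\mu,y\rangle=\langle\lambda,w\rangle=0$ and $|\langle\lambda,\kappa\rangle|\le Cr^{1/4}$. For $(y',\lambda')\in\mathbb K$, (2.1) and the Cauchy–Schwarz inequality give
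$$\langle\mu,y'-y\rangle\le\int y'\,d|\mu'|\le\varrho^2/t,$$
$$\langle\lambda'-\lambda,w\rangle\le\int w^-d|\lambda'|\le\Big(\int\kappa\,d|\lambda'|\Big)^{1/2}\Big(\int\theta w^2\,d|\lambda'|\Big)^{1/2}\le|\langle\lambda',\kappa\rangle|^{1/2}\varrho.$$
Hence $(\mu,w)$ is a $Cr^{1/8}$-normal at $(y,\lambda)$. Finally, $(y,\lambda)\to(y_0,\lambda_0)$ as $r\to0$. ∎

We now wrinkle the zero set of $w$. It is essential that the constant below does not depend on the geometry of this set.

**Lemma 4.2.** Assume (S) and $s>3/2$. Let $(\mu,w)$ be elementary, let $\Gamma:=\{x\in U:w(x)=0,\ \nabla w(x)\ne0\}$, and let $g\in L^2(\Gamma)^d$ have compact support in $\Gamma$. Define
$$\langle\nu,v\rangle:=\int v\,d\mu+\int_\Gamma g\cdot\nabla v\,dS.$$
Then $(\nu,w)\in\mathcal N^R(y_0,\lambda_0)$ with
$$R=\|(\nu,w)\|+C\Big(\int_\Gamma|g\cdot\nabla w|\,dS\Big)^{1/2},\qquad C=C(d,s).$$

*Proof.* In this proof, $C$ depends only on $d$ and $s$, whereas $C'$ and the terms $o(1)$ may depend on all data. Let $e:=\nabla w/|\nabla w|$ be the unit normal of $\Gamma$.

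**Step 1** (Reduction): By the trace theorem, $\nu$ and $R$ depend continuously on $g\in L^2$ when the support stays in a fixed compact subset of $\Gamma$. By Lemma 2.2, it suffices to treat a dense set of fields $g$. We may thus assume that the tangential part of $g$ is smooth. Integration by parts on $\Gamma$ then absorbs it into $\mu'$.

Approximating the normal part by step functions and smoothing, we may assume $g=\sum_ic_ia_i^2\,e$. Here, the sum is finite, $c_i\ne0$, and the $a_i\in C_c^\infty(\Gamma)$ have small disjoint supports, whose union we call $\Gamma_0$. Hence there are $\alpha,\beta\in C_c^\infty(\Gamma)$, supported in $\Gamma_0$, with
$$g=\tfrac12\alpha\beta\,e,\qquad|\alpha||\nabla w|=|\beta|,\qquad I:=\int_\Gamma\beta^2\,dS=2\int_\Gamma|g\cdot\nabla w|\,dS.$$
Since the supports are small, there is a smooth function $\phi$, affine near each of them, with $1/2\le|\nabla_\Gamma\phi|\le1$ on $\Gamma_0$.

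We use coordinates $x+te(x)$ on a tubular neighbourhood of $\Gamma_0$ in $U$. We take it so thin that it avoids $\operatorname{supp}\mu''$ and that $w$ vanishes in it only for $t=0$. For large $n$, define
$$f_n:=n^{1/2-s}\alpha\cos(n\phi),\qquad\omega_n:=n^{s-1/2}\beta\cos(n\phi)\,dS.$$
Set $\Phi_n(x):=x+f_n(x)e(x)$ on $\Gamma_0$ and $\Phi_n(x):=x$ elsewhere.

**Step 2** (Construction of $w_n$): Fix $\chi\in C_c^\infty(-1,1)$ equal to one near zero. Put
$$b_n(x+te(x)):=w(\Phi_n(x))\chi(nt),\qquad w_n:=w-b_n,$$
where $b_n$ is extended by zero. Since $s>3/2$, we have $nf_n\to0$ uniformly. Hence $w_n\circ\Phi_n=0$ on $\{w=0\}$ for large $n$.

On $\Gamma$, the function $w\circ\Phi_n$ equals $|\nabla w|f_n$ plus a remainder whose $j$-th derivatives are $O(n^{1-2s+j})$. The leading part of $D^jb_n$ arises when all derivatives fall on $\cos(n\phi)\chi(nt)$. Thus, for $0\le j\le\ell:=\lfloor s\rfloor+1$,
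$$|D^jb_n(x+te(x))|\le n^{1/2-s+j}\big(C|\beta(x)|+o(1)\big).$$
Integration over $x\in\Gamma_0$ and $|t|\le1/n$ gives $\|b_n\|_j\le n^{j-s}(CI^{1/2}+o(1))$. By interpolation,
$$\limsup\|b_n\|_s\le CI^{1/2},\qquad b_n\rightharpoonup0\text{ in }V.\tag{4.1}$$

**Step 3** (Estimate of $\omega_n$): The trace inequality on normal segments of length $1/n$ gives, for large $n$,
$$\|u\|_{L^2(\Gamma_0)}^2\le C\big(n\|u\|_0^2+n^{-1}\|\nabla u\|_0^2\big).$$
Split $v\in C_c^\infty(\Omega)$ as $v^\flat+v^\sharp$, with frequencies $|\xi|\le n$ and $|\xi|>n$, respectively. Then
$$\|v^\sharp\|_{L^2(\Gamma_0)}\le Cn^{1/2-s}\|v\|_s,\qquad\|D^jv^\flat\|_{L^2(\Gamma_0)}\le Cn^{1/2+(j-s)^+}\|v\|_s\quad(j\le\ell).$$
The first estimate yields $|\langle\omega_n,v^\sharp\rangle|\le CI^{1/2}\|v\|_s$. For $v^\flat$, we integrate by parts $\ell$ times along $\nabla_\Gamma\phi/|\nabla_\Gamma\phi|^2$ and obtain
$$|\langle\omega_n,v^\flat\rangle|\le n^{s-1/2-\ell}\int_{\Gamma_0}\Big(C|\beta||D^\ell v^\flat|+C'\sum_{j<\ell}|D^jv^\flat|\Big)dS\le\big(CI^{1/2}+o(1)\big)\|v\|_s.$$
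The same integration by parts, applied to a fixed $v$, shows $\langle\omega_n,v\rangle\to0$. Therefore
$$\limsup\|\omega_n\|_{V^\star}\le CI^{1/2},\qquad\omega_n\rightharpoonup0\text{ in }V^\star.\tag{4.2}$$

**Step 4** (Appearance of the dipole layer): Writing $\Phi_{n\#}$ for the push-forward, we have
$$\langle\Phi_{n\#}\omega_n-\omega_n,v\rangle=\int_\Gamma\alpha\beta\cos^2(n\phi)\int_0^1e\cdot\nabla v(x+tf_ne)\,dt\,dS.\tag{4.3}$$
For smooth $v$, this converges to $\int_\Gamma g\cdot\nabla v\,dS$.

Fix $s'\in(3/2,s)$. In local tubular coordinates, we apply the embedding $H^{s'-1}\hookrightarrow L^2(\mathbb R^{d-1};L^\infty(\mathbb R))$ to $\nabla v$. It bounds (4.3) by $C'\|v\|_{s'}$. Since $V\hookrightarrow H^{s'}$ is compact, the functionals (4.3) converge strongly in $V^\star$.

**Step 5** (Conclusion): Set $\nu_n:=\Phi_{n\#}(\mu+\omega_n)$ and $\lambda_n:=\Phi_{n\#}\lambda_0$. The point $(y_0,\lambda_n)$ satisfies (S), and $(\nu_n,w_n)$ is elementary there by step 2. The Hölder embedding gives $\lambda_n\to\lambda_0$ and $\Phi_{n\#}\mu\to\mu$ in $V^\star$. By step 4, $\nu_n-\omega_n\to\nu$ strongly. The claim follows from (4.1), (4.2) and Lemmas 4.1 and 2.2. ∎

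We can now treat arbitrary base points and arbitrary $w\in V$.

**Theorem 4.3.** Let $d/2<s\le5/2$ and $(\bar y,\bar\lambda)\in\mathbb K$. Let $(\mu,w)\in\mathcal N^{\rm pw}_{\mathbb K}(\bar y,\bar\lambda)$, where $\mu$ is a finite signed measure on $\Omega$. Let $m$ be an $\mathbb R^d$-valued measure with compact support in
$$Z:=\{\bar y=0\}\cap\{w=0\}$$
and with $|m|\in H^{1-s}$. If $s\le3/2$, assume $m=0$. Then
$$(\mu-\operatorname{div}m,\,w)\in\mathcal N^R(\bar y,\bar\lambda),\qquad R=C\big(\|\mu\|_{V^\star}+\|w\|_s+\||m|\|_{1-s}\big),$$
where $C$ depends only on $d$, $s$ and $\Omega$.

*Proof.* By (P2), $\|\operatorname{div}m\|_{V^\star}\le C\||m|\|_{1-s}$. The reductions in steps 1 and 2 are justified by Lemma 2.2 and the form of $R$.

**Step 1** (Simplification of $\bar y$, $\bar\lambda$ and $\mu$): Since $\bar y\ge0$, Lemma A.1 (a) gives $\nabla\bar y=0$ $(s-1)$-q.e. on $\{\bar y=0\}$. By Lemma A.2, $\bar y$ is a limit of functions $y_0\in K$, each vanishing on an open set $U\supset\{\bar y=0\}$.

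If $v\in V$ is non-negative on $\operatorname{supp}\bar\lambda$, then Lemma A.2 with $F=\emptyset$ gives $\langle\bar\lambda,v\rangle\le0$. By the bipolar theorem, $\bar\lambda$ is a limit of finitely supported measures $\lambda_0\le0$ on $\operatorname{supp}\bar\lambda\subset Z$.

It thus suffices to prove the claim at such points $(y_0,\lambda_0)$, keeping the set $Z$. These points satisfy (S). By the Hölder embedding, we may also assume that $\mu$ consists of finitely many atoms, namely signed atoms in $Z$ and negative atoms in $\{\bar y=0\}\cap\{w>0\}$. Put
$$P:=\operatorname{supp}\lambda_0\cup(Z\cap\operatorname{supp}\mu).$$

**Step 2** (Decomposition of $m$): Let $E_j$ be the Borel set of all $x\in Z$ with $\nabla w(x)\ne0$ and
$$|w(x+h)-\nabla w(x)\cdot h|\le\tfrac12|\nabla w(x)||h|\qquad\text{for }|h|\le1/j.\tag{4.4}$$
By Lemma A.1 (a) and (P2), the increasing sets $E_j$ and $Z\cap\{\nabla w=0\}$ cover $|m|$-almost all of $Z$. Restricting $m$ does not increase $\||m|\|_{1-s}$. By inner regularity, we may assume $m=m_0+m_1$, where $m_i$ is supported in a compact set $F_i$, with $F_0\subset Z\cap\{\nabla w=0\}$ and $F_1\subset E_j$ for some $j$. If $m=0$, we take both sets empty.

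**Step 3** (Construction of $w_k$): Let $W$ be an open neighbourhood of $F_1$ with compact closure in $U\setminus F_0$. We construct $w_k\in C_c^\infty(\Omega)$ with $w_k\to w$ in $V$ and
$$w_k=0\text{ near }F_0\text{ and on }P,\qquad\nabla w_k\ne0\text{ on }W\cap\{w_k=0\}.\tag{4.5}$$
Lemma A.2 and mollification give approximations which vanish near $F_0$. Adding small multiples of fixed test functions, we achieve $w_k=0$ and $\nabla w_k\ne0$ on the finite set $P\setminus F_0$.

Next, choose $0\le\zeta\in C_c^\infty(U\setminus F_0)$ which vanishes on $P$ and is positive on $W\setminus P$. By Sard's theorem, $w_k/\zeta$ has regular values $t_k\to0$ on $W\setminus P$. Replacing $w_k$ by $w_k-t_k\zeta$ gives (4.5).

For large $k$, the pair $(\mu,w_k)$ is elementary. If $m=0$, Lemmas 4.1 and 2.2 finish the proof. From now on, $s>3/2$.

**Step 4** (Transport of $m_1$ to $\{w_k=0\}$): Partition $\mathbb R^d$ into half-open cubes of small side length $\varepsilon$. For each cube $Q$ meeting $F_1$, choose $x_Q\in Q\cap F_1$ and put $e_Q:=\nabla w(x_Q)/|\nabla w(x_Q)|$. Let $D_Q$ be the closed $(d-1)$-dimensional disc with centre $x_Q$, radius $\varepsilon$ and normal $e_Q$.

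For small $\varepsilon$, the cylinders $D_Q+[-\varepsilon,\varepsilon]e_Q$ lie in $W$, and (4.4) gives $\pm w>0$ on $D_Q\pm\varepsilon e_Q$. Choose $k=k(\varepsilon)\ge1/\varepsilon$ such that $w_k$ has the same signs on these finitely many discs.

Map $x\in D_Q$ to the first zero of $w_k$ on $x+[-\varepsilon,\varepsilon]e_Q$. This map is Borel, because the height of the first zero is lower semicontinuous. Let $\tau_Q$ be the image of the uniform probability measure on $D_Q$. By (4.5), $\tau_Q$ is supported in a compact subset of the regular part of $\{w_k=0\}$. Since orthogonal projections do not increase area, $\tau_Q\le C\varepsilon^{1-d}dS$. The measures
$$m_{1,\varepsilon}:=\sum_Qm_1(Q)\,\tau_Q$$
converge to $m_1$ as distributions.

**Step 5** (Energy bound): The kernel $G:=G_{2s-2}$ is positive and radially decreasing. On bounded sets it is comparable to $|x|^{2s-2-d}$, $\log(2+1/|x|)$ or $1$, according as $2s-2$ is less than, equal to or greater than $d$. We claim that
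$$\iint G(z-z')\,d\tau_Q(z)\,d\tau_{Q'}(z')\le C\,G(x-x')\qquad\text{for }x\in Q,\ x'\in Q'.\tag{4.6}$$
If $|x-x'|\ge8d\varepsilon$, the two supports have distance at least $|x-x'|/2$, and (4.6) follows. Otherwise, we project onto the plane of $D_Q$. For every $z'$ this gives
$$\int G(z-z')\,d\tau_Q(z)\le C\varepsilon^{1-d}\int_0^\varepsilon G(t)t^{d-2}\,dt\le C\,G(\varepsilon)\le C\,G(x-x'),$$
where the second inequality uses $s>3/2$. Integrating (4.6) against $|m_1|\otimes|m_1|$ yields
$$\||m_{1,\varepsilon}|\|_{1-s}\le C\||m|\|_{1-s}.\tag{4.7}$$

**Step 6** (Conclusion): Let $m_{0,\varepsilon}$ be a mollification of $m_0$, with radius at most $\varepsilon$, which is supported in $U\cap\{w_k=0\}$. Then $(\mu-\operatorname{div}m_{0,\varepsilon},w_k)$ is elementary. We apply Lemma 4.2 to this pair with $g\,dS=m_{1,\varepsilon}$. By (P2) and (4.7),
$$\int|g\cdot\nabla w_k|\,dS\le C\|w_k\|_s\||m|\|_{1-s}.$$
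Hence
$$\big(\mu-\operatorname{div}(m_{0,\varepsilon}+m_{1,\varepsilon}),\,w_{k(\varepsilon)}\big)\in\mathcal N^{R_\varepsilon}(y_0,\lambda_0),\qquad\limsup_{\varepsilon\to0}R_\varepsilon\le R.$$
These pairs converge weakly to $(\mu-\operatorname{div}m,w)$, and Lemma 2.2 applies. ∎

**Theorem 4.4.** Let $d/2<s\le5/2$ and $(\bar y,\bar\lambda)\in\mathbb K$. For every $(\nu,w)\in\mathcal N^{\rm pw}_{\mathbb K}(\bar y,\bar\lambda)$, there are $\nu_k\to\nu$ in $V^\star$ with $(\nu_k,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda)$. In particular,
$$\overline{\mathcal N_{\mathbb K}(\bar y,\bar\lambda)}=\mathcal N^{\rm pw}_{\mathbb K}(\bar y,\bar\lambda).$$
If in addition $s\le3/2$, the closure can be omitted and (1.1) holds.

*Proof.* Fix $(\nu,w)$, and let $\mathcal G$ be the convex cone of all $\mu-\operatorname{div}m$ admitted in Theorem 4.3 for this $w$. Put $B:=\{\bar y=0\}\cap\{w>0\}$, and let $v\in\mathcal G^\circ$. Testing with Dirac measures gives $v=0$ on $Z$ and $v\ge0$ on $B$. If $s>3/2$, (P2) also gives $\nabla v=0$ $(s-1)$-q.e. on $Z$.

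Let $v_k\to v$ be given by Lemma A.2 with $F=Z$. On the open set $\Omega\setminus Z$, the distribution $\nu$ is a non-positive measure carried by $B$. Hence
$$\langle\nu,v\rangle=\lim\langle\nu,v_k\rangle\le0.$$
The bipolar theorem gives $\nu\in\overline{\mathcal G}$. Theorem 4.3 and Lemma 2.3 now imply the first two assertions.

If $s\le3/2$, then $m=0$, so the radii $R$ remain bounded along a convergent sequence in $\mathcal G$. Lemma 2.2 gives $(\nu,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda)$. In this case $w\in\mathcal G^\circ$, and therefore $\langle\nu,w\rangle\le0$. ∎

## 5. Dipoles on a hypersurface

We now show that neither threshold in Theorem 4.4 can be improved.

**Theorem 5.1.** Let $s>\max\{d/2,3/2\}$.

(a) There is $(\nu,w)\in\mathcal N_{\mathbb K}(0,0)$ with $\langle\nu,w\rangle>0$.

(b) We have $\mathcal N_{\mathbb K}(0,0)\ne\mathcal N^{\rm pw}_{\mathbb K}(0,0)$.

(c) If also $s>5/2$, then $\mathcal N_{\mathbb K}(0,0)$ is not dense in $\mathcal N^{\rm pw}_{\mathbb K}(0,0)$.

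*Proof.* We may assume $0\in\Omega$. Take $w\in C_c^\infty(\Omega)$ with $w(x)=x_d$ on a ball $B_r(0)$. Let $a\ge0$ be a non-zero test function on $\mathbb R^{d-1}$, supported in $\{|x'|<r\}$. Every $\nu\in V^\star$ supported in $\operatorname{supp}a\times\{0\}$ satisfies $(\nu,w)\in\mathcal N^{\rm pw}_{\mathbb K}(0,0)$.

(a): Define $\langle\nu,v\rangle:=\int a\,\partial_dv(\cdot,0)\,dx'$. Lemma 4.2 with $(y_0,\lambda_0)=(0,0)$ and $U=\Omega$ gives $(\nu,w)\in\mathcal N_{\mathbb K}(0,0)$. Moreover, $\langle\nu,w\rangle=\int a\,dx'>0$.

(b): The series $g:=a\sum_{j\ge1}j\cos(2^jx_1)$ converges in $H^{3/2-s}(\mathbb R^{d-1})$. Its Fourier transform is unbounded, so $g$ is not a finite measure. By the trace theorem, $\langle\nu,v\rangle:=\langle g,\partial_dv(\cdot,0)\rangle$ defines $\nu\in V^\star$. Since $\langle\nu,\varphi w\rangle=\langle g,\varphi(\cdot,0)\rangle$, Lemma 2.4 shows that $(\nu,w)$ is not a limiting normal.

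(c): Now $\langle\nu,v\rangle:=\int a\,\partial_d^2v(\cdot,0)\,dx'$ defines $\nu\in V^\star$, and $\langle\nu,w^2\rangle=2\int a\,dx'>0$. But the inequality of Lemma 2.4 extends to the norm closure of $\mathcal N_{\mathbb K}(0,0)$, because $w\mapsto w^2$ is continuous on $V$. ∎

Theorem 3.1 with $\nu=w\ne0$, Theorem 4.4 and Theorem 5.1 (a) together cover all $s>0$.

**Corollary 5.2.** For $d\ge2$ and $s>0$, the following are equivalent.

(i) Condition (1.1) holds at every point of $\mathbb K$.

(ii) Condition (1.1) holds at $(0,0)$.

(iii) We have $d=2$ and $1<s\le3/2$.

For $s=1$, every limiting normal satisfies $\langle\nu,w\rangle=0$ if the biactive set is empty, see [Harder, Wachsmuth, 2017, (2.6) and (2.8)]. The plate behaves differently.

**Example 5.3.** Let $d\in\{2,3\}$, $\Omega=B_1(0)$, $V=H_0^2(\Omega)$ and $\Gamma=\partial B_{1/2}(0)$. Define
$$w:=(1-|x|^2)^2\big(|x|^2-\tfrac14\big),\qquad\bar y:=w^2,\qquad\bar\lambda:=-dS|_\Gamma.$$
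Then $(\bar y,\bar\lambda)\in\mathbb K$ and $\{\bar y=0\}=\operatorname{supp}\bar\lambda=\Gamma$, so there are no biactive points. Let $\langle\nu,v\rangle:=\int_\Gamma\partial_rv\,dS$, where $\partial_r$ is the radial derivative. Theorem 4.3 gives
$$(\nu,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda),\qquad\text{although}\qquad\langle\nu,w\rangle=\tfrac9{16}\int_\Gamma dS>0.$$

## 6. Conclusion

In dimension $d\ge2$, compact embedding into the continuous functions restores the sign condition only for $d=2$ and $1<s\le3/2$. For $d/2<s\le5/2$, no norm-closed upper estimate of the limiting normal cone improves on the pointwise conditions.

For $s>\max\{d/2,3/2\}$, we have not characterized the cone itself, and for $s>\max\{d/2,5/2\}$ we have not determined its closure. In particular, we do not know whether the necessary conditions of Lemmas 2.3 and 2.4 are sufficient for the plate.

## A. Auxiliary results

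**Lemma A.1.**

(a) If $s>d/2$, every $v\in H^s$ is classically differentiable $(s-1)$-q.e., and its derivative is the Lebesgue value of $\nabla v$.

(b) If $0<\sigma\le1/2$ and $f\in H^{1+\sigma}$, then $\nabla f=0$ $\sigma$-q.e. on the zero set of $f$.

*Proof.* (a): Choose $q>d$ with $s-1-d/2>-d/q$. By (P1), $(s-1)$-q.e. point $x$ is an $L^q$-Lebesgue point of $\nabla v$. Morrey's inequality for $z\mapsto v(z)-\nabla v(x)\cdot z$ on small balls gives differentiability at $x$.

(b): Let $M_r$ be the maximal operator over radii at most $r$. For Lebesgue points $x,x'$ of $u\in W^{1,1}_{\rm loc}$ with $2|x-x'|\le r$, telescoping the Poincaré inequality gives the standard estimate
$$|u(x)-u(x')|\le c|x-x'|\big(M_r|\nabla u|(x)+M_r|\nabla u|(x')\big).$$
For $p\in\mathbb Q^d\setminus\{0\}$ and rational $r>0$, let $E_{p,r}$ be the set of Lebesgue points of $f$ at which $f=0$ and $M_r|\nabla f-p|\le|p|/(4c)$. Taking $u(z)=f(z)-p\cdot z$, we find
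$$|p\cdot(x-x')|\le\tfrac12|p||x-x'|\qquad\text{for }x,x'\in E_{p,r},\ 2|x-x'|\le r.$$
So $E_{p,r}$ is locally contained in a Lipschitz graph, and it has $C_{\sigma,2}$-capacity zero by (P3). These countably many sets contain every common Lebesgue point of $f$ and $\nabla f$ with $f=0$ and $\nabla f\ne0$. By (P1), the claim follows. ∎

**Lemma A.2.** Let $d/2<s\le5/2$, let $F$ be relatively closed in $\Omega$, and let $v\in V$ vanish on $F$. If $s>3/2$, assume also that $\nabla v=0$ $(s-1)$-q.e. on $F$. Then there are $v_k\to v$ in $V$, with compact supports in $\Omega\setminus F$, such that $v_k(x)$ lies between $0$ and $v(x)$ for all $x$.

*Proof.* We apply Theorem 2.1 with $E=F\cup(\mathbb R^d\setminus\Omega)$. Its assumptions hold on $\mathbb R^d\setminus\Omega$ by (P1) and the definition of $V$. On $F$, one order of derivatives remains to be checked if $s\le3/2$ or $s>2$. Lemma A.1 (b) provides it, with $f=v$ and $\sigma=s-1$ in the first case, and with $f=\partial_jv$ and $\sigma=s-2$ in the second. The resulting functions $\eta v$ have compact support in $\Omega\setminus F$, so they belong to $V$. ∎

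## References

Adams, D. R., Hedberg, L. I. (1996). *Function Spaces and Potential Theory*. Berlin: Springer.

Arrieta, J. M., Lamberti, P. D. (2017). "Higher order elliptic operators on variable domains. Stability results and boundary oscillations for intermediate problems". *Journal of Differential Equations* 263, pp. 4222–4266.

Cioranescu, D., Murat, F. (1997). "A strange term coming from nowhere". *Topics in the Mathematical Modelling of Composite Materials*. Boston: Birkhäuser, pp. 45–93.

Harder, F., Wachsmuth, G. (2017). *The limiting normal cone of a complementarity set in Sobolev spaces*. Preprint SPP1962-023. Published in *Optimization* 67 (2018). Numbering refers to the preprint.

Jarušek, J., Outrata, J. V. (2007). "On sharp necessary optimality conditions in control of contact problems with strings". *Nonlinear Analysis* 67, pp. 1117–1128.

Mehlitz, P., Wachsmuth, G. (2018). "The limiting normal cone to pointwise defined sets in Lebesgue spaces". *Set-Valued and Variational Analysis* 26, pp. 449–467.

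Mordukhovich, B. S. (2006). *Variational Analysis and Generalized Differentiation I*. Berlin: Springer.

Poliquin, R. A., Rockafellar, R. T. (1998). "Tilt stability of a local minimum". *SIAM Journal on Optimization* 8, pp. 287–299.

Rauls, A.-T., Wachsmuth, G. (2020). "Generalized derivatives for the solution operator of the obstacle problem". *Set-Valued and Variational Analysis* 28. arXiv:1806.05052.

Wachsmuth, G. (2016). "Towards M-stationarity for optimal control of the obstacle problem with control constraints". *SIAM Journal on Control and Optimization* 54, pp. 964–986.
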